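\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Err}{\mathcal E}
\newcommand{\CR}{\mathrm{CR}}
\newcommand{\NR}{\mathrm{NR}}
\newcommand{\QR}{\mathrm{QR}}
\newcommand{\one}{\mathbf 1}
\newcommand{\hD}{\hat\Delta}

\title{Optimal Cost--Quality Frontiers for\\ Contextual Bandits with Cost Subsidy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multi-armed bandits with cost subsidy (MAB-CS), a learner seeks the cheapest arm whose expected reward is within a factor $1-\alpha$ of the best. A leading application, routing queries among language models, is contextual, but the existing theory is not. We determine the optimal trade-off between cost regret and quality regret for contextual MAB-CS with a large class of $N$ reward functions. The result holds for every cost vector and is tight up to factors that depend only on $\alpha$. Once there are three distinct prices, the minimax regret is $\Theta(T^{3/4}\log^{1/4}N)$, in contrast to the $T^{2/3}$ rate without contexts. We then identify which predictor classes pay this price. The rate is determined by the star number for i.i.d.\ contexts and by the eluder dimension for adversarial contexts. Finally, if savings may offset overpayments, exploration can finance itself. We determine this second frontier as well, and its minimax rate is $\Theta(T^{2/3}\log^{1/3}N)$. Both frontiers are attained by explicit cost-biased sampling rules that use one online regression call per round and tolerate misspecification.
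\end{abstract}

\section{Introduction}

Contextual bandits model a learner that sees a context, samples one of $K$ arms, and observes only that arm's reward \cite{LS}. When the arms have very different prices, the learner may prefer the cheapest arm that is good enough. A language model router is the standard example. It should send each query to the least expensive model whose answer is nearly as good as the best available, and that model changes from query to query.

\textbf{Cost-subsidy framework:} Sinha et al.\ \cite{Sinha} formalized this objective without contexts. An arm is \emph{feasible} if its expected reward is at least $1-\alpha$ times the best one, and the optimal arm is the cheapest feasible arm. Cost regret counts payments above the price of that arm. Quality regret counts shortfalls below the feasibility threshold. They showed that the minimax regret is $\tilde\Theta(K^{1/3}T^{2/3})$. Juneja, Joe-Wong and Ya\u{g}an \cite{PE,COF} gave logarithmic instance-dependent bounds, most recently for the Cost-Ordered Feasibility (COF) algorithm.

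\textbf{Gaps and challenges in prior work:} These results learn a single optimal arm, so they do not apply when queries never repeat. The paper \cite{COF} ends by asking for a contextual method with cost-biased sampling, and for its analysis. To our knowledge no such analysis exists. The obstacle is that cost regret is discontinuous in the rewards: a tiny estimation error can change the optimal arm and cost a full price difference. Moreover, the threshold is set by the best arm, which may be the arm we least want to pay for. With contexts, an error in the threshold can hide in a small, unknown set of queries.

\textbf{Our contributions} answer this question in the minimax sense. Section~\ref{sec:lb} proves three lower bounds, and Section~\ref{sec:alg} gives a matching policy for each.
\begin{enumerate}
\item With costs $c_1\le\dots\le c_K$ and a budget $C$ on cost regret, the least achievable quality regret is of order
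\[
T\sqrt{\frac{K(c_K-c_1)\log N}{C}}+\frac{T^{3/2}}{C}\sqrt{\max_j\,(c_K-c_j)(c_j-c_1)\log N}.
\]
The second term produces the $T^{3/4}$ rate. It vanishes exactly when there are at most two prices.
\item If $C$ instead bounds the excess of the \emph{total bill}, the answer is of order $T\sqrt{\sum_k(c_k-c_1)\log N/C}$.
\item For routers built from any finite predictor class, the regret is determined up to logarithms by its star number or its eluder dimension, according to how contexts arrive.
\end{enumerate}
Corollary~\ref{cor:main} gives the precise statements and parameter ranges, and Corollary~\ref{cor:np} gives the exact exponents for nonparametric classes. Section~\ref{sec:ex} works out examples, Section~\ref{sec:rel} credits the tools we build on, and Section~\ref{sec:con} lists what remains open.

\section{Theoretical Framework and Lower Bounds}\label{sec:lb}

\textbf{Cost and quality regret:} There are $K\ge2$ arms with known costs $c_1\le\dots\le c_K$, not all equal. Fix $\alpha\in(0,1)$ and write $\rho=1-\alpha$. In round $t\le T$ the learner sees a context $x_t$ and samples an arm $k_t$. It observes a reward $r_t\in[0,1]$ with conditional mean $f^*(x_t,k_t)$. Unless stated otherwise, $f^*$ lies in a known class $\F$ of at most $N$ functions with values in $[0,1]$. Contexts are either i.i.d.\ or chosen by an adaptive adversary. Throughout, $T\ge64$.

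Let $\mu_t=f^*(x_t,\cdot)$, $\mu^*_t=\max_a\mu_t(a)$ and $a_t^*=\min\{a:\mu_t(a)\ge\rho\mu_t^*\}$. Define
\[
\CR=\E\sum_{t=1}^T(c_{k_t}-c_{a_t^*})^+,\qquad
\NR=\E\sum_{t=1}^T(c_{k_t}-c_{a_t^*}),\qquad
\QR=\E\sum_{t=1}^T(\rho\mu_t^*-\mu_t(k_t))^+ .
\]
Cost regret $\CR$ and quality regret $\QR$ are those of \cite{Sinha,COF}, applied to each context. \emph{Net cost regret} $\NR\le\CR$ compares total bills. Quality is always judged query by query.

\begin{definition}[Frontiers and price statistics]
$Q_N(C)$ is the infimum of all $Q$ with the following property: for every class of size at most $N$, one policy has $\CR\le C$ and $\QR\le Q$ on all instances. $Q_N^{\rm net}(C)$ is defined with $\NR$ in place of $\CR$. We also set
\[
d=8\log(NT),\quad D=c_K-c_1,\quad S=\sum_k(c_k-c_1),\quad B=\max_j\,(c_K-c_j)(c_j-c_1).
\]
\end{definition}

\textbf{Lower bounds on the frontiers:} The next two theorems use Bernoulli rewards and i.i.d.\ contexts from a known distribution. Their implicit constants depend only on $\alpha$. Full proofs are in Appendix~\ref{app:lb}.

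\begin{theorem}[Lower bound for net cost]\label{thm:lbnet}
If $N\ge(KT)^{13}$ and $0<C\le ST/(8K)$, then
\[
Q_N^{\rm net}(C)\gtrsim\min\Big\{T,\;T\sqrt{Sd/C}\Big\}.
\]
\end{theorem}

\begin{theorem}[Lower bound for cost regret]\label{thm:lb}
If $N\ge(KT)^{13}$ and $D\le C\le DT/32$, then
\[
Q_N(C)\gtrsim\min\Big\{T,\;T\sqrt{KDd/C}+T^{3/2}\sqrt{Bd}/C\Big\}.
\]
\end{theorem}

\textbf{Proof sketch for the last term:} Take a cheap arm $1$, a middle arm $j$ and a premium arm $K$. In the base instance, $K$ is best, $j$ is optimal, and arm $1$ misses the threshold by $\gamma\approx Q/T$. The quality budget therefore keeps the policy away from arm $1$ in most rounds.

In an alternative instance, arm $K$ is worse by about $\gamma$ on a hidden fraction $\phi$ of contexts. On these contexts arm $1$ is feasible. Missing them breaks the cost budget when $\phi\approx C/((c_j-c_1)T)$. Only arm $K$ reveals the difference, and the policy can afford $C/(c_K-c_j)$ samples of it. Each sample yields about $\phi\gamma^2$ nats, while detection requires about $\log N$. Hence $C^2Q^2\gtrsim BT^3\log N$.

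\textbf{Lower bound for individual classes:} A router commonly has one quality predictor per arm, taken from a class $\G$ of functions from contexts to $[0,1]$. Given offsets $o_a$ and slopes $|s_a|\le1$ for which $\G_a=o_a+s_a\G$ takes values in $[0,1]$, consider the problem in which $f^*(\cdot,a)\in\G_a$ for each $a$. The offsets and slopes are known to the learner. Let $R^{\rm iid}(\G)$ and $R^{\rm adv}(\G)$ be the minimax values of $\CR+\QR$ under i.i.d.\ and adversarial contexts, maximized over offsets and slopes.

\begin{definition}[Eluder dimension and star number \cite{RVR,HY,FRSX}]\label{def:dim}
$\mathfrak e(\gamma)$ is the largest $M$ for which there are $\gamma'\ge\gamma$, functions $g_0,\dots,g_M\in\G$ and contexts $x_1,\dots,x_M$ with
\[
|g_i(x_i)-g_0(x_i)|>\gamma',\qquad\sum_{l<i}(g_i(x_l)-g_0(x_l))^2\le\gamma'^2\qquad(1\le i\le M).
\]
$\mathfrak s(\gamma)$ is defined with the sum over all $l\ne i$. For $\mathfrak d\in\{\mathfrak s,\mathfrak e\}$ put
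\[
\Psi_{\mathfrak d}(T)=\sup_{1/T\le\gamma\le T^{-1/4}}\min\{\gamma T,\;\mathfrak d(\gamma)/\gamma^2\}.
\]
\end{definition}

\begin{theorem}[Lower bound for every predictor class]\label{thm:lbclass}
Suppose $B>0$. For every finite $\G$,
\[
R^{\rm iid}(\G)\gtrsim\Psi_{\mathfrak s}(T)/\log T,\qquad R^{\rm adv}(\G)\gtrsim\Psi_{\mathfrak e}(T)/\log T,
\]
with constants depending only on $\alpha$ and the costs.
\end{theorem}

\textbf{Takeaways from lower bounds:} A policy must guard against three errors. An expensive arm may be underestimated, which hides a quality violation. A cheap arm may be underestimated, which hides a saving. The best arm may be overestimated, which also hides a saving. The first two errors cost $T^{2/3}$ to control. The third costs $T^{3/4}$, and it concerns only the arm that currently appears best. Our sampling rules assign separate probability to each of the three.

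\section{Cost-Biased Sampling}\label{sec:alg}

\textbf{Estimation scheme:} We allow misspecification: $f^*$ need only be within $\epsilon\ge0$ of some $f\in\F$ in the supremum norm. In each round an online estimator outputs $\hat\mu_t\in[0,1]^K$, and then $k_t$ is drawn from a distribution $p_t$. Put
\[
\xi_t(a)=(|\mu_t(a)-\hat\mu_t(a)|-2\epsilon)^+,\qquad\Err_t=\sum_ap_t(a)\xi_t(a)^2 .
\]
We require only that
\begin{equation}\label{eq:oracle}
\E\sum_t\Err_t\le d\qquad\text{and}\qquad\PP\Big(\sum_t\Err_t>d\Big)\le1/T .
\end{equation}
Lemma~\ref{lem:est} constructs such an estimator for every finite class. Any online regression method that satisfies \eqref{eq:oracle} with some $d\ge1$ may replace it. Apart from the estimator, Algorithms~\ref{alg:cbs} and~\ref{alg:sfs} take $O(K)$ time per round. Their guarantees hold for adversarial contexts and are proved in Appendix~\ref{app:ub}.

\begin{algorithm}[h]
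\caption{Cost-Biased Sampling (CBS)}\label{alg:cbs}
\textbf{Inputs:} budget $0<C\le DT$; estimator with parameters $d,\epsilon$.\\
\textbf{Initialize:} $\eta=C/(4d)$ and $\gamma=4\sqrt{KDd/C}+4\sqrt{BdT}/C$. In each round:
\begin{enumerate}
\item Obtain $\hat\mu$ and pick $b\in\arg\max_a\hat\mu(a)$. Set
\[
\hD_a=(\rho\hat\mu(b)-\hat\mu(a)-4\epsilon)^+,\qquad j=\min\{a:\hD_a\le\gamma\},\qquad u_a=\frac{d}{\gamma T(\gamma+\hD_a)} .
\]
\item For $i<j$ set $v_i=(c_j-c_i)/(\eta\hD_i^2)$. Let $\bar v=\max_{i<j}v_i$, with $\bar v=0$ if $j=1$.
\item Put mass $u_a$ on every arm $a$. Add $v_i$ to each $i<j$ and $\bar v$ to $b$. Put the remaining mass on $j$, and sample.
\end{enumerate}
\end{algorithm}

\textbf{Biasing by cost:} The default arm $j$ is the cheapest one that appears feasible up to the tolerance $\gamma$. The floor $u$ protects quality. A cheaper arm $i$ is tested in proportion to the money at stake, $c_j-c_i$, divided by the squared error needed to make it feasible. That error could equally lie in the estimate of $b$. So $b$ receives the largest of these test probabilities, and one sample of $b$ serves all the cheap arms.

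\begin{theorem}\label{thm:cbs}
CBS has $\CR\le C$ and
\[
\QR\le16\,T\sqrt{KDd/C}+16\,T^{3/2}\sqrt{Bd}/C+8\epsilon T .
\]
\end{theorem}

Although cost regret is discontinuous, misspecification adds nothing to it.

\begin{algorithm}[h]
\caption{Self-Financed Sampling (SFS)}\label{alg:sfs}
\textbf{Inputs:} budget $C>0$; estimator with parameters $d,\epsilon$.\\
\textbf{Initialize:} $W_1=C/2$ and $\gamma=4\sqrt{Sd/C}+2\sqrt{Kd/T}$. If $\gamma>1$, always sample arm $1$. Otherwise, in round $t$:
\begin{enumerate}
\item Compute $b,\hD,j,u$ as in CBS, and set $\eta_t=W_t/(2d)$.
\item Let $z$ be the largest number in $[c_1,c_j]$ for which the masses $v_i=(z-c_i)^+/(\eta_t\hD_i^2)$, $i<j$, sum to at most $1/4$.
\item Let $\bar v=v_{i_0}$ be the largest of these masses, and let $\psi=D/(\eta_t\hD_{i_0}^2)$. If none is positive, set $\bar v=\psi=0$.
\item Put mass $u_a$ on every arm $a$. Add $v_i$ to each $i<j$, $\bar v$ to $b$, and $\psi$ to $i_0$. Put the remaining mass on $j$ if $z=c_j$, and otherwise spread it in proportion to $v$. Sample.
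\item Set $W_{t+1}=W_t+\sigma_t$, where $\sigma_t=\sum_{i<j}v_i(z-c_i)^+$.
\end{enumerate}
\end{algorithm}

\textbf{Financing exploration:} Under net cost, SFS uses savings in two ways. First, the extra mass $\psi$ on a cheap arm pays for the tests of $b$, since $\psi(z-c_{i_0})=\bar vD$. This removes the term in $B$. Second, the savings from testing cheap arms accumulate in a reserve $W_t$. A larger reserve covers more undetected overpayment, so fewer tests are needed. This replaces $KD$ by $S$.

\begin{theorem}\label{thm:sfs}
SFS has $\NR\le C$ and
\[
\QR\le16\,T\sqrt{Sd/C}+16\sqrt{KdT\log(e+DT/C)}+8\epsilon T .
\]
\end{theorem}

\textbf{Cost-ordered feasibility with confidence sets:} For classes of small dimension we use the cost-ordered test of \cite{COF} with least-squares confidence sets. Let $\beta=\log(K|\G|T)$. Permanently discard $g\in\G_a$ once its squared loss on the past samples of arm $a$ exceeds the minimum over $\G_a$ by more than $\beta$. Let $L_a$ and $U_a$ be the least and greatest surviving predictions at the current context. Given a tolerance $\gamma$, act as follows.
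\begin{itemize}
\item If some arms have $U_a-L_a>2\gamma$, \emph{explore} by sampling one of them uniformly.
\item Otherwise sample the first arm $a$ with $U_a\ge\rho\max_kL_k$.
\end{itemize}

\begin{theorem}\label{thm:ubclass}
For every finite $\G$, the better of this policy and CBS gives
\[
R^{\rm iid}(\G)\lesssim(1+\Psi_{\mathfrak s}(T))\log(|\G|T)\log T,\qquad
R^{\rm adv}(\G)\lesssim(1+\Psi_{\mathfrak e}(T))\log(|\G|T),
\]
with constants depending only on $K$ and the costs.
\end{theorem}

\textbf{Comparison with lower bounds:} The upper and lower bounds combine into our main result.

\begin{corollary}[Optimal frontiers]\label{cor:main}
Let $N\ge(KT)^{13}$. For every cost vector, for both i.i.d.\ and adversarial contexts, and up to factors depending only on $\alpha$,
\begin{align*}
Q_N(C)&\asymp\min\Big\{T,\;T\sqrt{KDd/C}+T^{3/2}\sqrt{Bd}/C\Big\}&&\text{for }D\le C\le DT/32,\\
Q^{\rm net}_N(C)&\asymp\min\Big\{T,\;T\sqrt{Sd/C}\Big\}&&\text{for }0<C\le ST/(8K\log K).
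\end{align*}
Consequently, over classes of size $N$:
\begin{enumerate}
\item The minimax value of $\CR+\QR$ is of order $(KDd)^{1/3}T^{2/3}+(Bd)^{1/4}T^{3/4}$, whenever this quantity is at most $\min\{1,D\}T/32$.
\item The minimax value of $\max\{\NR,\QR\}$ is of order $(Sd)^{1/3}T^{2/3}$, whenever this quantity is at most $\min\{1,S/(8K\log K)\}T$.
\end{enumerate}
\end{corollary}

Here $d\asymp\log N$, so no logarithmic factor is lost. Some lower limit on $N$ is necessary. Indeed $\mathfrak e\le|\G|$, so for fixed costs Theorem~\ref{thm:ubclass} gives regret $\tilde O(N^{1/3}T^{2/3})$. This beats $T^{3/4}$ when $N$ is polynomially smaller than $T^{1/4}$.

\begin{corollary}[Nonparametric classes]\label{cor:np}
Fix $\alpha$, a cost vector with $B>0$, and $q>0$. Consider the classes that have a supremum-norm $\epsilon$-cover of size at most $\exp(\epsilon^{-q})$ for every $\epsilon>0$. For the worst such class, the minimax value of $\CR+\QR$ is $\Theta(T^{(q+3)/(q+4)})$. The corresponding value for $\max\{\NR,\QR\}$ is $\Theta(T^{(q+2)/(q+3)})$.
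\end{corollary}

\textbf{Bounds compared to prior work:} Running the algorithms of \cite{Sinha,PE,COF} separately for each context gives bounds that grow with the number of contexts. Ours do not depend on that number. The known minimax lower bound \cite{Sinha} has order $K^{1/3}T^{2/3}$ and uses two prices, so it cannot exhibit the term in $B$. Our guarantees are worst-case over a class, and they complement the per-instance bounds of \cite{COF}.

\section{Examples}\label{sec:ex}

Fix $K$ and costs with at least three distinct prices. Theorems~\ref{thm:lbclass} and~\ref{thm:ubclass} give the following minimax values of $\CR+\QR$, up to logarithms.
\begin{center}
\begin{tabular}{lcccc}
\toprule
Class $\G$&$\mathfrak s$&$\mathfrak e$&i.i.d.&adversarial\\
\midrule
Thresholds $\one\{x\ge i\}$ on $T$ points&$2$&$T$&$T^{2/3}$&$T^{3/4}$\\
Zero and indicators of $M\le T^{1/4}$ points&$M$&$M$&$M^{1/3}T^{2/3}$&$M^{1/3}T^{2/3}$\\
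Zero and indicators of $T$ points&$T$&$T$&$T^{3/4}$&$T^{3/4}$\\
\bottomrule
\end{tabular}
\end{center}
The first row shows that the order of the queries alone can change the exponent. The second shows that every exponent in $[2/3,3/4]$ occurs.

The third class is contained in a single ReLU unit. Take $T$ unit vectors $x_i$ in dimension $O(\log T)$ with pairwise inner products at most $1/2$. On these points $(2\langle x_i,x\rangle-1)^+$ is the indicator of $x_i$, a standard observation (see \cite{LKFS}). Thus even the simplest neural routers face the $T^{3/4}$ rate. In all three rows SFS keeps both net cost regret and quality regret at $\tilde O(T^{2/3})$.

\section{Related Work}\label{sec:rel}

\textbf{Cost-sensitive contextual bandits:} Recent work treats contextual bandits with cost constraints \cite{SS} and chance-constrained model routing \cite{AES}. Our objective differs in that each query has its own threshold, set by the unknown best arm, and shortfalls cannot be averaged away. Accumulating a reserve to permit exploration also appears in conservative bandits \cite{Wu}.

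\textbf{Reductions to regression:} The floor $u$ is a form of inverse gap weighting \cite{AL,FR}. Charging regret to squared estimation error follows \cite{FR,FKQR}. Contextual partial monitoring has been treated this way in \cite{BQJZ}, but a discontinuous loss does not define a finite partial monitoring game. Our estimator is an instance of defensive forecasting \cite{VTS}. An offline estimator that similarly ignores small misspecification appears in \cite{ACK}.

\textbf{Disagreement and eluder dimension:} The dimensions in Definition~\ref{def:dim} are from \cite{FRSX}, where they govern gap-dependent regret under stochastic and adversarial contexts. They build on \cite{RVR,HY}. Our confidence-set analysis adapts the counting argument of \cite{RVR} and the disagreement analysis of \cite{FRSX}. What is new is that, under cost subsidy, these dimensions determine the gap-free minimax exponent.

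\textbf{Lower bound technique:} Lemma~\ref{lem:hide} is a truncated second-moment argument. Hiding one good expert among independent random ones is used in \cite{Ito,CIM}. Our version handles sparse perturbations and a learner that chooses which i.i.d.\ contexts to sample.

\section{Conclusions and Future Work}\label{sec:con}

We determined the cost--quality frontier of contextual MAB-CS for every cost vector, under both per-query and total-bill accounting. We also identified the predictor classes on which contexts raise the exponent above $2/3$.

Three questions remain. The class-by-class result concerns per-arm predictors under worst-case offsets and slopes, and it loses a factor $\log|\G|$; a characterization for arbitrary joint classes is open. It would be useful to attain the frontiers with offline regression alone. Finally, our results are theoretical, and the sampling rules have not been tested on routing data.

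\appendix
\section{Mathematical Preliminaries}

We use the following standard facts \cite{LS}.
\begin{itemize}
\item \emph{Hoeffding's lemma.} If $r\in[0,1]$, then $\E e^{\lambda(r-\E r)}\le e^{\lambda^2/8}$.
\item \emph{Ville's inequality.} A nonnegative supermartingale started at $1$ ever exceeds $e^\beta$ with probability at most $e^{-\beta}$.
\item \emph{Pinsker's inequality.} If $Y\in[0,1]$, then $|\E_PY-\E_{P'}Y|\le\sqrt{\mathrm{KL}(P,P')/2}$.
\item \emph{Divergence decomposition.} The divergence between the laws of two bandit histories is the expected sum of the per-round reward divergences. For Bernoulli laws, $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$.
\end{itemize}

\begin{lemma}[Estimator]\label{lem:est}
If $\|f^*-f\|_\infty\le\epsilon$ for some $f\in\F$, there is an estimator that satisfies \eqref{eq:oracle} with $d=8\log(NT)$ under every sampling rule.
\end{lemma}
\begin{proof}
Let $\tau(y)=\operatorname{sign}(y)(|y|-\epsilon)^+$, and start with weights $w_1(f')=1$ for $f'\in\F$. For each arm $a$ choose $\hat\mu_t(a)\in[0,1]$ such that
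\[
\sum_{f'}w_t(f')\,\tau(f'(x_t,a)-\hat\mu_t(a))=0 .
\]
This is possible by the intermediate value theorem. Update
\[
w_{t+1}(f')=w_t(f')\big[1+\tfrac14\tau(f'(x_t,k_t)-\hat\mu_t(k_t))(r_t-\hat\mu_t(k_t))\big].
\]
The weights stay positive and their sum is constant, so $w_t(f)\le N$.

Condition on the past, $x_t$ and $k_t$. Put $s=\tau(f(x_t,k_t)-\hat\mu_t(k_t))$ and $y=s(r_t-\hat\mu_t(k_t))/4$. Since $\|f^*-f\|_\infty\le\epsilon$, we have $\E y\ge s^2/4$ and $|s|\ge\xi_t(k_t)$. Also $|y|\le|s|/4\le1/4$. Therefore
\[
\E(1+y)^{-1}\le\E(1-y+2y^2)\le1-s^2/8 .
\]
Averaging over $k_t\sim p_t$ shows that $\exp(\frac18\sum_{l\le t}\Err_l)/w_{t+1}(f)$ is a supermartingale. Hence $\E\exp(\frac18\sum_t\Err_t)\le N$. Jensen's and Markov's inequalities give \eqref{eq:oracle}.
\end{proof}

\begin{lemma}[Confidence sets]\label{lem:conf}
For $g\in\G_a$ let $Y_l=\one\{k_l=a\}(g(x_l)-f^*(x_l,a))^2$. Let $\bar Y_l$ be its conditional mean given the history before round $l$. With probability at least $1-2/T$, no $f^*(\cdot,a)$ is ever discarded, and every $g$ that survives at the start of a round $t$ satisfies
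\[
\sum_{l<t}Y_l\le4\beta,\qquad\sum_{l<t}\bar Y_l\le10\beta .
\]
\end{lemma}
\begin{proof}
Let $X_l=2\cdot\one\{k_l=a\}(g(x_l)-f^*(x_l,a))(r_l-f^*(x_l,a))$. The squared loss of $g$ exceeds that of $f^*(\cdot,a)$ by $\sum(Y_l-X_l)$. The process $\exp\sum(X_l-Y_l/2)$ is a supermartingale by Hoeffding's lemma. So is $\exp\sum(\bar Y_l/2-Y_l)$, because $e^{-y}\le1-y/2$ on $[0,1]$.

By Ville's inequality and a union bound, with probability at least $1-2/T$ both exponents stay at most $\beta$ for all $a$ and $g$. The excess loss of $g$ is then at least $\frac12\sum Y_l-\beta$. Hence $f^*(\cdot,a)$ survives. A survivor has excess loss at most $\beta$, so $\sum Y_l\le4\beta$ and $\sum\bar Y_l\le2(4\beta+\beta)$.
\end{proof}

\section{Lower Bound Proofs}\label{app:lb}

All rewards in this section are Bernoulli. We write $n_A$ for the number of rounds with $k_t\in A$, and $n_k$ for $n_{\{k\}}$.

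\subsection{Hiding a perturbation of one arm}

Let $N\ge(KT)^{13}$, $M=\lfloor(N-1)/K\rfloor$ and $\Lambda=\log M$. Then $M\ge N/(2K)\ge N^{12/13}$, so $M\ge T^{12}$ and $\Lambda\ge d/10$.

Contexts are i.i.d.\ vectors $x\in\{0,1\}^M$ with independent Bernoulli$(\phi)$ coordinates. The base instance is $f_0(x,a)=m_a$. The instance $f_{k,i}$ differs from it only on arm $k$, where
\[
f_{k,i}(x,k)=m_k+\delta\,(x(i)-\phi).
\]
Each class below consists of $f_0$ and the functions $f_{k,i}$, for $i\le M$ and $k$ in a designated set $H$. It therefore has at most $N$ members.

\begin{lemma}\label{lem:hide}
Fix a policy, an arm $k$ and a set of arms $A$. Suppose that $1/T\le\phi\le1/2$ and $\chi:=\delta^2/(m_k(1-m_k))\le1$. If
\[
\E_0n_A\ge T/2\qquad\text{and}\qquad16\,\chi\phi\,\E_0n_k\le\Lambda,
\]
then some $i$ satisfies $\E_{k,i}\sum_t\one\{k_t\in A\}x_t(i)\ge\phi T/4$.
\end{lemma}
\begin{proof}
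\emph{Truncation.} The likelihood ratio of $f_{k,i}$ to $f_0$ in round $t$ is $1+V_t(x_t(i)-\phi)$, where
\[
V_t=\one\{k_t=k\}\frac{\delta(r_t-m_k)}{m_k(1-m_k)} .
\]
Under $f_0$, given the past, $x_t$ and $k_t$, its second moment is $1+\chi_t(i)$. Here $\chi_t(i)=\one\{k_t=k\}\chi(x_t(i)-\phi)^2\le1$.

Let $h=\Lambda/2$ and $J_t(i)=\one\{\sum_{l<t}\chi_l(i)\le h\}$. Let $\tilde\PP_i$ be the law under which rewards follow $f_{k,i}$ while $J_t(i)=1$ and follow $f_0$ afterwards. Its density with respect to $\PP_0$ after $t$ rounds is
\[
L_t(i)=\prod_{l\le t}\big[1+J_l(i)V_l(x_l(i)-\phi)\big].
\]
The process $L_t(i)^2\exp(-\sum_{l\le t}J_l(i)\chi_l(i))$ is a $\PP_0$-supermartingale, and the sum in the exponent is at most $h+1$. Thus $\E_0L_t(i)^2\le e^{h+1}$.

\emph{The second-moment estimate.} Define
\[
Z_t=\frac1M\sum_iL_{t-1}(i)J_t(i)(x_t(i)-\phi).
\]
The coefficients $L_{t-1}(i)J_t(i)$ are fixed before $x_t$ is drawn, and the coordinates of $x_t$ are independent. Hence $\E_0Z_t^2\le e^{h+1}/M=:\zeta^2$. Since $M\ge T^{12}$ and $T\ge64$, we have $T^2\zeta\le\sqrt e/T\le1/32$.

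Let $\tilde\PP$ draw an index $I$ uniformly and then the history from $\tilde\PP_I$. Let $Y\in[-1,1]$ be any function of the past, $x_t$ and $k_t$. Then
\begin{equation}\label{eq:dec}
\big|\tilde\E[Y J_t(I)(x_t(I)-\phi)]\big|=|\E_0[YZ_t]|\le\zeta .
\end{equation}
Moreover, the history has density $\bar L_t=\frac1M\sum_iL_t(i)$, and $\bar L_t-\bar L_{t-1}=V_tZ_t$. The conditional mean of $|V_t|$ is at most $\sqrt\chi\le1$. So $\E_0|\bar L_T-1|\le T\zeta$, and
\begin{equation}\label{eq:tv}
|\tilde\E n_{A'}-\E_0n_{A'}|\le T^2\zeta\le1/32\qquad\text{for every set of arms }A'.
\end{equation}

\emph{Truncation is unlikely.} For $x\in\{0,1\}$ we have $(x-\phi)^2=\phi(1-\phi)+(1-2\phi)(x-\phi)$. By \eqref{eq:dec}, \eqref{eq:tv} and the hypothesis,
\[
\tilde\E\sum_tJ_t(I)\chi_t(I)\le\chi\phi\,\tilde\E n_k+T\zeta\le h/8+1/16 .
\]
If $J_T(I)=0$, the sum exceeds $h$. Since $h\ge24$, Markov's inequality gives $\tilde\PP(J_T(I)=0)\le1/7$.

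\emph{Conclusion.} On the event $\{J_t(i)=1\}$, the laws $\PP_{k,i}$ and $\tilde\PP_i$ agree through round $t$. Using \eqref{eq:dec} and \eqref{eq:tv} again,
\begin{align*}
\frac1M\sum_i\E_{k,i}\sum_t\one\{k_t\in A\}x_t(i)
&\ge\tilde\E\sum_tJ_t(I)\one\{k_t\in A\}x_t(I)\\
&\ge\phi\,(\tilde\E n_A-T/7)-T\zeta\\
&\ge\phi\,(T/2-T/7-1/32)-T\zeta .
\end{align*}
Since $T\zeta\le1/(32T)\le\phi/32$, this is at least $\phi T/4$.
\end{proof}

\subsection{The frontiers}

In each construction, arms that are not mentioned have mean zero.

\begin{proof}[Proof of Theorem~\ref{thm:lbnet}]
Let $H=\{k:c_k-c_1\ge S/(2K)\}$, so that $\sum_{k\in H}(c_k-c_1)\ge S/2$. Set $m_1=\rho/2$ and $m_k=1/2$ for $k\in H$. Take
\[
\phi=\tfrac12,\qquad\delta=\min\big\{\tfrac12,\tfrac18\sqrt{S\Lambda/C}\big\}.
\]
Under $f_0$ arm $1$ is optimal, so $\NR\le C$ means $\sum_k(c_k-c_1)\E_0n_k\le C$. It follows that $\E_0n_H\le2KC/S\le T/4$, and that some $k\in H$ has $\E_0n_k\le2C/S$.

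Here $\chi=4\delta^2$, so Lemma~\ref{lem:hide} applies to this $k$ with $A$ the complement of $H$. When $x(i)=1$, the best mean under $f_{k,i}$ is $(1+\delta)/2$. Every arm in $A$ then has quality gap at least $\rho\delta/2$. Thus $\QR\ge\rho\delta T/16$ for some $f_{k,i}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
It suffices to prove the bound for each of the two terms separately.

\emph{The term in $KD$.} Suppose at least $K/2$ arms have $c_k\ge c_1+D/2$. Then $S\ge KD/4$, so $C\le ST/(8K)$. The claim follows from Theorem~\ref{thm:lbnet} and $\NR\le\CR$.

Otherwise $H=\{k:c_k<c_1+D/2\}$ has at least $K/2$ arms. Set $m_K=1/2$ and $m_k=\rho/2-\gamma$ for $k\in H$, with
\[
\gamma=\min\big\{\rho/8,\;2^{-7}\sqrt{\rho KD\Lambda/C}\big\},\qquad\delta=2\gamma,\qquad\phi=\frac{16C}{DT}\in[1/T,1/2].
\]
Suppose $\QR\le\gamma T/2$ under $f_0$. Every arm other than $K$ has quality gap at least $\gamma$. Hence $\E_0n_K\ge T/2$, and some $k\in H$ has $\E_0n_k\le T/K$.

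Here $\chi\le32\gamma^2/\rho\le1$, and $16\chi\phi T/K\le2^{13}\gamma^2C/(\rho KD)\le\Lambda$. So Lemma~\ref{lem:hide} applies with $A=\{K\}$. When $x(i)=1$, arm $k$ has mean at least $\rho/2$ under $f_{k,i}$ and is feasible. Arm $K$ then overpays by at least $D/2$. Thus $\CR\ge\phi TD/8=2C$ for some $f_{k,i}$, and so $Q_N(C)\ge\gamma T/2$.

\emph{The term in $B$.} Assume $B>0$, let $j$ attain it, and put $\phi=8C/((c_j-c_1)T)\ge1/T$. If $\phi>1/2$, then $B\le16DC/T$. In that case the term in $B$ is at most four times the term in $KD$, and we are done.

Otherwise let $H=\{K\}$ and set
\[
m_1=\rho/2-\gamma,\quad m_j=\rho/2,\quad m_K=1/2,\quad\delta=-2\gamma/\rho,\quad
\gamma=\min\big\{\alpha\rho/4,\;2^{-6}\rho\sqrt{B\Lambda T}/C\big\}.
\]
Under $f_0$ arm $j$ is optimal. Suppose $\CR\le C$ and $\QR\le\gamma T/2$ there. Then $\E_0n_K\le C/(c_K-c_j)$, and $\E_0n_A\ge T/2$ for $A=\{j,K\}$.

Here $\chi=16\gamma^2/\rho^2\le1$, and $16\chi\phi\,\E_0n_K\le2^{11}\gamma^2C^2/(\rho^2BT)\le\Lambda$. So Lemma~\ref{lem:hide} applies. When $x(i)=1$, every mean under $f_{K,i}$ is at most $1/2-\gamma/\rho$, so arm $1$ is feasible. Thus $\CR\ge(c_j-c_1)\phi T/4=2C$ for some $f_{K,i}$. Again $Q_N(C)\ge\gamma T/2$.
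\end{proof}

\subsection{Individual classes}

\begin{proof}[Proof of Theorem~\ref{thm:lbclass}]
Fix $\mathfrak d\in\{\mathfrak s,\mathfrak e\}$ and $\gamma\in[1/T,T^{-1/4}]$ with $\mathfrak d(\gamma)\ge1$. Take a sequence that attains $\mathfrak d(\gamma)$. Its defining property passes to subsequences.

\emph{Pruning.} Group the indices by the sign and dyadic size of $g_0(x_i)-g_i(x_i)$. There are at most $2\lceil\log_2T\rceil$ groups. Keep the largest group, truncated to at most $\lceil1/\gamma\rceil$ indices. For some $\theta\ge\gamma'$ and sign $\varsigma$, the functions $h_i=\varsigma(g_0-g_i)/\theta$ then satisfy $1<h_i(x_i)\le2$.

Let $A_{il}=h_i(x_l)^2$, except that $A_{il}=0$ for $l>i$ in the eluder case. Every row of $A$ sums to at most $5$, so at least half of the columns sum to at most $10$. Keep only their indices and relabel them $1,\dots,M$. Then
\[
\min\{\mathfrak d(\gamma)/\log T,\;1/\gamma\}\lesssim M\le\min\{2/\gamma,\;T\}.
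\]

\emph{Instances.} Let $c_1<c_j<c_K$. Put $\kappa=\alpha/4$, $s=\varsigma\kappa\gamma/\theta$ and $m=\frac12+sg_0$. For $0\le i\le M$, with $h_0=0$, define
\[
f_i(\cdot,K)=\tfrac12+sg_i=m-\kappa\gamma h_i,\qquad f_i(\cdot,j)=\rho m,\qquad f_i(\cdot,1)=\rho(m-\kappa\gamma).
\]
All other arms have mean zero. These instances share one admissible choice of offsets and slopes, and arm $K$ always has mean in $[1/4,3/4]$.

Under $f_0$, arm $j$ is optimal and every arm outside $\{j,K\}$ has quality gap at least $\rho\kappa\gamma$. Under $f_i$, all means at $x_i$ are at most $m(x_i)-\kappa\gamma$, because $\alpha m\ge\kappa\gamma$. So arm $1$ is optimal at $x_i$.

In the star case, draw contexts uniformly from $x_1,\dots,x_M$. Let $Y_i\in[0,1]$ be the average over rounds of the probability that the policy, given its history, would choose $j$ or $K$ if shown $x_i$. In the eluder case, show $x_1,\dots,x_M$ in consecutive blocks of length $\lfloor T/M\rfloor$, followed by arbitrary contexts. Let $Y_i$ be the fraction of block $i$ spent on $\{j,K\}$.

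\emph{Change of measure.} Suppose $\CR+\QR\le R$ on every $f_i$. Each context is shown at least $T/(2M)$ times in expectation. The quality regret under $f_0$ and the cost regret under $f_i$ therefore give
\[
\frac1M\sum_i\E_0(1-Y_i)\le\frac{2R}{\rho\kappa\gamma T},\qquad
\E_iY_i\le\frac{2MR}{(c_j-c_1)T}\le\frac{4R}{(c_j-c_1)\gamma T}.
\]
Let $\nu_l$ be the expected number of samples of arm $K$ at $x_l$ under $f_0$. Then $\sum_l\nu_l\le R/(c_K-c_j)$. Let $\mathrm{KL}_i$ be the divergence from $\PP_0$ to $\PP_i$, restricted to the first $i$ blocks in the eluder case. We have $\mathrm{KL}_i\le6\kappa^2\gamma^2\sum_l\nu_lA_{il}$. The bound on column sums gives
\[
\frac1M\sum_i\mathrm{KL}_i\le\frac{60\kappa^2\gamma^2R}{M(c_K-c_j)} .
\]
Average the identity $1=\E_0(1-Y_i)+(\E_0Y_i-\E_iY_i)+\E_iY_i$ over $i$, and apply Pinsker's and Jensen's inequalities. This yields $1\lesssim R/(\gamma T)+\sqrt{\gamma^2R/M}$, so $R\gtrsim\min\{\gamma T,M/\gamma^2\}$. Since $\gamma^{-3}\ge\gamma T$, we obtain $R\gtrsim\min\{\gamma T,\mathfrak d(\gamma)/\gamma^2\}/\log T$. Take the supremum over $\gamma$.
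\end{proof}

\section{Analysis of the Policies}\label{app:ub}

\subsection{Bounds shared by CBS and SFS}

We drop the index $t$ within a round, and write $\langle p,\hD\rangle=\sum_ap(a)\hD_a$.

\begin{lemma}[Quality]\label{lem:q}
If $p\ge u$ in every round and $\gamma^2T\ge4d$, then
\[
\QR\le\E\sum_t\langle p_t,\hD_t\rangle+2\gamma T+8\epsilon T .
\]
\end{lemma}
\begin{proof}
Let $k$ maximize $\mu$. We have $|\mu-\hat\mu|\le\xi+2\epsilon$ and $\hat\mu(b)-\hat\mu(k)\ge\hD_k$. Hence, for every arm $a$,
\begin{align*}
\rho\mu(k)-\mu(a)&=[\rho\hat\mu(b)-\hat\mu(a)]+[\hat\mu(a)-\mu(a)]+\rho[\mu(k)-\hat\mu(b)]\\
&\le\hD_a+\xi(a)+(\xi(k)-\hD_k)^++8\epsilon .
\end{align*}
The right side is nonnegative, so it also bounds the positive part of the left side. By the AM--GM inequality and $p(k)\ge u_k$,
\[
(\xi(k)-\hD_k)^+\le\gamma+\frac{\xi(k)^2}{4(\gamma+\hD_k)}\le\gamma+\frac{\gamma T}{4d}\Err .
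\]
Also $\sum_ap(a)\xi(a)\le\sqrt\Err$. Sum over rounds and use \eqref{eq:oracle}. The two error terms contribute at most $\gamma T/4+\sqrt{dT}\le3\gamma T/4$.
\end{proof}

\begin{lemma}[Overpayment]\label{lem:c}
In every round of SFS, $(z-c_{a^*})^+\le2\eta_t\Err$. The same holds for CBS with $z=c_j$ and $\eta_t=\eta$.
\end{lemma}
\begin{proof}
If $a^*\ge j$, the left side is zero. Suppose $a^*=i<j$, and note that $j\le b$ because $\hD_b=0$. Feasibility of $i$ gives $\mu(i)\ge\rho\mu(b)$, and hence $\hD_i\le\xi(i)+\xi(b)$. Since $p(i)\ge v_i$ and $p(b)\ge\bar v\ge v_i$,
\[
(z-c_i)^+=\eta_tv_i\hD_i^2\le2\eta_tv_i\big(\xi(i)^2+\xi(b)^2\big)\le2\eta_t\Err.\qedhere
\]
\end{proof}

We also use three direct consequences of the definition of $u$:
\begin{equation}\label{eq:u}
\sum_au_a\le\frac{Kd}{\gamma^2T},\qquad\langle u,\hD\rangle\le\frac{Kd}{\gamma T},\qquad\sum_au_a(c_a-c_1)\le\frac{Sd}{\gamma^2T}.
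\end{equation}

\subsection{Bounding cost and quality regret}

\begin{proof}[Proof of Theorem~\ref{thm:cbs}]
\emph{Validity.} Since $C\le DT$, we have $\gamma^2T\ge16Kd$, so $u$ has mass at most $1/16$. For $i<j$ we have $\hD_i>\gamma$. Hence $\sum_iv_i+\bar v\le KD/(\eta\gamma^2)\le1/4$, and $p$ is a distribution.

\emph{Cost.} Use $(c_a-c_{a^*})^+\le(c_a-c_j)^++(c_j-c_{a^*})^+$. Only $u$ and $\bar v$ put mass on arms above $j$, and
\[
\bar v(c_b-c_j)\le\frac{(c_j-c_1)(c_K-c_j)}{\eta\gamma^2}\le\frac B{\eta\gamma^2}.
\]
By \eqref{eq:u}, Lemma~\ref{lem:c} and $S\le KD$,
\[
\CR\le\frac{Sd}{\gamma^2}+\frac{BT}{\eta\gamma^2}+2\eta d\le\frac C{16}+\frac C4+\frac C2\le C .
\]

\emph{Quality.} We have $\langle p,\hD\rangle\le\gamma+Kd/(\gamma T)+KD/(\eta\gamma)\le2\gamma$. Lemma~\ref{lem:q} gives $\QR\le4\gamma T+8\epsilon T$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sfs}]
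If $\gamma>1$, then $\NR\le0$ and $\QR\le T\le\gamma T$, so the claim holds. Assume $\gamma\le1$. Then $C\ge16Sd\ge16D$.

\emph{Validity.} Since $\eta_t\ge C/(4d)$ and $D\le S$, we have $\psi\le4Dd/(C\gamma^2)\le1/4$. Each of $\sum u_a$, $\sum v_i$ and $\bar v$ is also at most $1/4$. So $p$ is a distribution. If $z<c_j$, then $\sum v_i=1/4$ by continuity, and the remaining mass adds at most $3v_i$ to arm $i$.

\emph{Cost.} The remaining mass lies on arms of cost at most $z$. The mass $\bar v$ contributes at most $\bar vD$ to $\langle p,c\rangle-z$, and the mass $\psi$ contributes exactly $-\bar vD$. The masses $v_i$ contribute $-\sigma_t$. By \eqref{eq:u} and Lemma~\ref{lem:c},
\[
\langle p_t,c\rangle-c_{a_t^*}\le\frac{Sd}{\gamma^2T}-\sigma_t+\frac{W_t}d\Err_t .
\]
The reserve $W_t$ is nondecreasing. So on the event $\sum_t\Err_t\le d$, the sum over all rounds is at most
\[
\frac{Sd}{\gamma^2}-(W_{T+1}-W_1)+W_{T+1}\le\frac C{16}+\frac C2 .
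\]
The complementary event contributes at most $DT\cdot(1/T)\le C/16$ in expectation. Hence $\NR\le C$.

\emph{Quality.} We have $\psi\hD_{i_0}\le4Dd/(C\gamma)\le\gamma/4$ and $\langle u,\hD\rangle\le\gamma/4$. Therefore $\langle p,\hD\rangle\le2\gamma+4\sum_iv_i\hD_i$. The definition of $v$ gives
\[
\sum_i(v_i\hD_i)^2=\frac{\sigma_t}{\eta_t}=\frac{2d\,\sigma_t}{W_t}.
\]
Since $\sigma_t\le D/4\le W_t$, we have $\sigma_t/W_t\le2\log(W_{t+1}/W_t)$. These terms telescope to at most $2\log(1+DT/C)$. By the Cauchy--Schwarz inequality over arms and rounds,
\[
\sum_t\sum_iv_i\hD_i\le2\sqrt{KdT\log(1+DT/C)} .
\]
Lemma~\ref{lem:q} gives $\QR\le4\gamma T+8\sqrt{KdT\log(1+DT/C)}+8\epsilon T$. Substituting $\gamma$ finishes the proof.
\end{proof}

\subsection{Bounding the exploration of the confidence-set policy}

\begin{proof}[Proof of Theorem~\ref{thm:ubclass}]
Work on the event of Lemma~\ref{lem:conf}. Its complement contributes $O(1)$ to the regret. Since $|s_a|\le1$, the dimensions of $\G_a$ are at most those of $\G$.

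Consider a round without exploration. The optimal arm passes the test $U_a\ge\rho\max_kL_k$, so the chosen arm $a$ has no cost regret. Its quality gap is at most $4\gamma$, because
\[
\rho\mu^*\le\rho\max_kL_k+2\gamma\le U_a+2\gamma\le\mu(a)+4\gamma .
\]
An exploration round has regret at most $1+D$. It remains to count the explorations of a fixed arm $a$. Write $g_0=f^*(\cdot,a)$. Whenever $U_a-L_a>2\gamma$ at a context $x$, some survivor $g$ has $|g(x)-g_0(x)|>\gamma$. Call it a \emph{witness} for $x$.

\emph{Adversarial contexts.} Distribute the exploration rounds of $a$, in order, among $\lceil4\beta/\gamma^2\rceil$ lists. By Lemma~\ref{lem:conf}, the current witness has total squared distance at most $4\beta$ from $g_0$ over all earlier entries. So on some list this distance is at most $\gamma^2$, and we append the round to that list. Each list is an eluder sequence. Hence there are at most $\lceil4\beta/\gamma^2\rceil\,\mathfrak e(\gamma)$ explorations.

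\emph{I.i.d.\ contexts.} Let $\mathcal D$ be the context law. Let $A_t$ be the set of contexts at which $U_a-L_a>2\gamma$ in round $t$, and put $\lambda_t=\mathcal D(A_t)$. The sets $A_t$ decrease, and on $A_l$ arm $a$ is sampled in round $l$ with probability at least $1/K$. Suppose $t\ge2$ and $\lambda_t>0$. By Lemma~\ref{lem:conf}, every survivor $g$ satisfies
\[
\E_{x\sim\mathcal D}\big[(g(x)-g_0(x))^2\mid x\in A_t\big]\le\frac{10K\beta}{\lambda_t(t-1)} .
\]
Let $M=1+\lfloor\gamma^2\lambda_t(t-1)/(20K\beta)\rfloor$. Draw $M$ independent points $y_i$ from $\mathcal D(\cdot\mid A_t)$, and choose a witness $g_i$ as a function of $y_i$ alone. For each $i$, the sum $\sum_{l\ne i}(g_i(y_l)-g_0(y_l))^2$ has mean at most $\gamma^2/2$. It is therefore at most $\gamma^2$ with probability at least $1/2$.

So some draw has at least $M/2$ such indices, and they form a star. Hence $\mathfrak s(\gamma)\ge M/2$, which gives
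\[
\lambda_t\le\frac{40K\beta\,\mathfrak s(\gamma)}{\gamma^2(t-1)} .
\]
Also $\lambda_1\le\mathfrak s(\gamma)$, since a single witness is a star. Summing over $t$, the expected number of explorations is $O(1+K\beta\,\mathfrak s(\gamma)\gamma^{-2}\log T)$.

\emph{Choice of $\gamma$.} Let $\Psi=\Psi_{\mathfrak d}(T)$ for the relevant dimension, and put $\gamma=\max\{2\Psi,1\}/T$. If $\gamma\le T^{-1/4}$, then $\gamma T>\Psi$ forces $\mathfrak d(\gamma)/\gamma^2\le\Psi$, and the counts above prove the theorem. Otherwise $\Psi>T^{3/4}/2$. Then run CBS with $N=|\G|^K$ and $C=DT^{3/4}$. Its regret is $O(\sqrt d\,T^{3/4})$, which again proves the theorem.
\end{proof}

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Always sampling arm $1$ achieves $\CR=0$ and $\QR\le T$. So the first frontier follows from Theorems~\ref{thm:lb} and~\ref{thm:cbs}. For the second, put $y=ST/C\ge8K\log K$. Then $K\log(e+DT/C)\le K\log(e+y)\le y$. The first term of Theorem~\ref{thm:sfs} therefore dominates, and it matches Theorem~\ref{thm:lbnet}.

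For item 1, let $R_1=(KDd)^{1/3}T^{2/3}$ and $R_2=(Bd)^{1/4}T^{3/4}$, and take $C=R_1+R_2$. Since $C\le T$, we have $C^3\ge DT^2\ge DC^2$, so $C\ge D$. The frontier at $C$ has order $R_1^{3/2}C^{-1/2}+R_2^2/C$, which lies in $[C/4,C]$. For item 2, take $C=(Sd)^{1/3}T^{2/3}$, for which $T\sqrt{Sd/C}=C$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:np}]
Let $T$ be large. Take $\epsilon=T^{-1/(q+4)}$ for cost regret and $\epsilon=T^{-1/(q+3)}$ for net cost regret. In both cases take $C=\epsilon T$. Run CBS or SFS on an $\epsilon$-cover, so that $d=O(\epsilon^{-q})$. Theorems~\ref{thm:cbs} and~\ref{thm:sfs} give $\QR=O(\epsilon T)$.

For the lower bounds take $N=\lfloor\exp(\epsilon^{-q})\rfloor$. Use the three-arm construction in the proof of Theorem~\ref{thm:lb} for cost regret, and the construction in the proof of Theorem~\ref{thm:lbnet} for net cost regret. Each permits $|\delta|$ of order $\epsilon$, and each remains valid when $|\delta|$ is reduced. Choose $|\delta|\le\epsilon$ of that order. Then every policy that respects the budget $C$ has $\QR=\Omega(\epsilon T)$ on some instance.

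All members of the class lie within $\epsilon$ of $f_0$. So the class has a cover of size $1$ at scales at least $\epsilon$, and a cover of size $N$ at smaller scales. It therefore satisfies the covering condition.
\end{proof}

\end{document}
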